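# On the Strong Accessibility of Polynomial Systems with Few Uncontrollable Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control-affine systems with polynomial drift and constant control vector fields are considered. For a class of quadratic drifts, Mouyebe and Bloch proposed a Kalman-type subspace condition as a characterization of strong accessibility from the origin. That condition is necessary, but counterexamples to its sufficiency are given for every number $k\ge2$ of unactuated directions, among them a Lorenz system. It is replaced by a rank condition that is necessary and sufficient for every polynomial drift and every initial state. If the drift has degree $d$ and the Kalman brackets miss $r\ge1$ directions, the condition involves one matrix with $r$ rows and $2(32r^3k(k+1)d)^{r+1}$ blocks, evaluated at a generic parameter. For fixed $r$, this gives a randomized test with polynomially many arithmetic operations in any dimension. It also gives a bound on bracket length in which the exponent of $d$ is optimal. Finally, the linear parts for which the subspace condition is sufficient for all quadratic terms are determined.

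## 1. Introduction

The Kalman rank condition is exact, and its size is known in advance. Its nonlinear counterpart, the rank condition of Sussmann and Jurdjevic [16], is exact for analytic systems but involves infinitely many Lie brackets. At a generic point of $\mathbb R^n$, brackets of length $n$ suffice [9]. Equilibria, however, are often singular points, where much longer brackets may be needed.

Sontag [14] showed that accessibility of bilinear systems can be decided in polynomial time. For polynomial vector fields of degree $d$, Risler [8] bounded the required bracket length in the plane, and Gabrielov [5] obtained a bound of the form $2^{O(n^2)}d^{2n}$ in $\mathbb R^n$. Binyamini [2] later sharpened the multiplicity estimate behind such bounds, but that estimate also has the dimension in the exponent. Sarafrazi, Kotta and Bartosiewicz [9] gave terminating algorithms based on chains of ideals. More recently, Mouyebe and Bloch [7, Theorem 2.8] stated that, for a class of quadratic systems with $n-k$ constant control vector fields, strong accessibility from the origin is equivalent to a condition $S_k=\mathbb R^n$ that takes only $k$ steps of linear algebra.

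In this work we show that this equivalence fails for $k\ge2$, and we prove an exact condition for all polynomial drifts and all initial states (Theorem 2.6). The exponent in its size depends only on the number $r$ of directions missed by the Kalman brackets. At an equilibrium, $r$ is the number of uncontrollable modes of the linearization. For fixed $r$, the bounds exponential in $n$ thus become polynomial. Next, we find exactly which linear parts make the condition of [7] valid for every quadratic term (Theorem 3.2). Finally, we settle the accessibility of the single-input Lorenz system from the origin.

Several ideas are borrowed. Detecting accessibility by linearizing along a generic trajectory goes back to Sontag [15] and Coron [4], and the resulting time-varying rank test is that of Silverman and Meadows [13]. Bounding bracket length by a multiplicity is the strategy of [8, 5]. Random power series were used by Sedoglavic [11] to test observability. What we add is a reduction that allows the multiplicity estimate to be applied in dimension $r+1$, along a path of degree $r+1$.

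### 1.1. Setting and Notation

We consider
$$\Sigma_k:\qquad \dot x=f_0(x)+u_1f_1+\dots+u_mf_m,\qquad x\in\mathbb R^n,\quad m=n-k,\quad 1\le k\le n-1 .$$
The drift $f_0$ is polynomial of degree at most $d$, where $d\ge1$. The vectors $f_1,\dots,f_m$ are constant and linearly independent. They form a matrix $B$ with range $S_0$. Inputs take values in a set whose affine hull is $\mathbb R^m$. The system is *strongly accessible* from $x_0$ if the set reachable in time exactly $T$ has nonempty interior for all small $T>0$.

We write $[f,g]=Dg\,f-Df\,g$. A *bracket of $\Sigma_k$* is an iterated bracket of $f_0,\dots,f_m$ with at least one factor other than $f_0$. Its *length* is the number of factors. These brackets span the strong accessibility algebra $\mathcal C_0$, and their values at $x$ span $C_0(x)$. A bracket of length $\ell$ has degree at most $(\ell-1)(d-1)$.

An *$\ell$-frame* at $x_0$ is a list $Y_1,\dots,Y_{n-r}$ of brackets of length at most $\ell$ that begins with $f_1,\dots,f_m$ and is linearly independent at $x_0$. We call $r$ its *defect*. A *Kalman frame* is a maximal such list taken from the fields $ad_{f_0}^jf_i$, $0\le j\le k$. For it we take $\ell=k+1$, and we call $r$ the *Kalman defect*. If $f_0(x_0)=0$ and $L=Df_0(x_0)$, the Kalman defect is
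$$r=n-\operatorname{rank}[B,LB,\dots,L^kB].$$

When $f_0(x)=Lx+\Phi(x)$ with $\Phi$ homogeneous quadratic, the subspaces of [7] are
$$S_{\lambda+1}=S_\lambda+\operatorname{Span}\{L\omega,\Phi(\omega):\omega\in S_\lambda\}.$$
Thus $S_k$ is the smallest subspace containing $S_0$ and invariant under $L$ and $\Phi$. In the class studied in [7], the $\nu$-th component of $\Phi$ depends only on $x_{\nu+1}$ and $x_{\nu+2}$, with indices modulo $n$. We do not impose this restriction.

### 1.2. Two Counterexamples

Both examples belong to the class of [7].

**The Lorenz system.** Let $\sigma,\rho,\beta>0$ and
$$f_0(x)=\big(\sigma(x_2-x_1),\ \rho x_1-x_2-x_1x_3,\ x_1x_2-\beta x_3\big)^T. \tag{1.1}$$
Take $f_1=\mathbf e_2$. Then $S_1=\operatorname{Span}\{\mathbf e_1,\mathbf e_2\}$ and $\Phi(\mathbf e_1+\mathbf e_2)=\mathbf e_3$, so $S_2=\mathbb R^3$. If $\beta=2\sigma$, however, every input gives
$$\tfrac{d}{dt}(x_1^2-2\sigma x_3)=-2\sigma(x_1^2-2\sigma x_3).$$
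Trajectories from the origin therefore stay on $\{x_1^2=2\sigma x_3\}$. For the uncontrolled system, this invariant surface is classical [12].

**A chain of integrators.** For any $2\le k\le n-1$, let
$$\dot x_j=x_{j+1}\ \ (j<k),\qquad \dot x_j=u_{j-k+1}\ \ (k\le j<n),\qquad \dot x_n=x_1x_2 .$$
Here $S_k$ contains $\mathbf e_1,\dots,\mathbf e_{n-1}$ and $\Phi(\mathbf e_1+\mathbf e_2)=\mathbf e_n$. Yet $x_n-x_1^2/2$ is conserved. Invariant manifolds of this kind also occur in the quadratic alternative of Beauchard and Marbach [1].

The gap in [7] lies in its Lemma 2.4, where the value $W(0)$ of a field $W\in\mathcal C_0$ is used as a constant field belonging to $\mathcal C_0$.

## 2. An Exact Rank Condition for Strong Accessibility

We rely on two published results.

**Proposition 2.1** (Sussmann and Jurdjevic [16]). *The system $\Sigma_k$ is strongly accessible from $x_0$ if and only if $C_0(x_0)=\mathbb R^n$.*

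**Proposition 2.2** (Binyamini [2, Corollary 1]). *Let $\xi$ be a polynomial vector field of degree at most $\delta$ on $\mathbb C^\nu$, with $\xi(0)\ne0$. Let $Q$ be a polynomial of degree at most $q$, where $q\ge\nu-1$. If $Q$ does not vanish identically on the trajectory of $\xi$ through $0$, its order of vanishing at $0$ along that trajectory is at most*
$$2^{\nu+1}\big(q+(\nu-1)(\delta-1)\big)^\nu .$$

A frame of defect zero already proves strong accessibility. We therefore fix an $\ell$-frame at $x_0$ of defect $r\ge1$, and put
$$p=n-r+1,\qquad D=k\ell d,\qquad N=2\,(32r^3D)^{r+1}.$$

**The test matrix.** Add a clock variable $\tau$, and consider on $\mathbb R\times\mathbb R^n$ the fields $\hat Y_0=(1,f_0)$ and $\hat Y_i=(0,Y_i)$. These $p$ fields are independent at $(0,x_0)$. Translate that point to the origin. Split the coordinates as $(y,z)\in\mathbb R^p\times\mathbb R^r$ so that the matrix of the fields is $\binom{M}{M'}$ with $M(0)$ invertible. Set
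$$\Gamma=M'M^{-1}=P/\Delta,\qquad \Delta=\det M .$$
By Cramer's rule, $\Delta$ and the entries of $P$ are, up to sign, $p\times p$ minors of $\binom M{M'}$. Since $m$ columns are constant, their degrees are at most
$$d+(k-r)(\ell-1)(d-1)\le D .$$

Let $\Gamma_i$ be the columns of $\Gamma$, and let $X_i=\partial_{y_i}+\Gamma_i\cdot\partial_z$. Brackets of the $X_i$ of length at least two have only $z$-components, and we call them *vertical brackets*. Let $V\subseteq\mathbb R^r$ be the span of their values at the origin.

For $a=(a_1,\dots,a_{r+1})\in(\mathbb R^p)^{r+1}$, define a curve by
$$y_a(t)=\sum_{j=1}^{r+1}a_jt^j,\qquad \dot z_a=\Gamma(y_a,z_a)\,\dot y_a,\qquad z_a(0)=0 .$$
Along this curve, put
$$A=\partial_z(\Gamma\dot y_a),\qquad K_1=\tfrac{d}{dt}\Gamma-A\Gamma-\partial_y(\Gamma\dot y_a),\qquad K_{j+1}=\dot K_j-AK_j . \tag{2.1}$$
Here $\dot y_a$ is held fixed in the partial derivatives, and each $K_j$ is an $r\times p$ matrix. The *test matrix* is
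$$\mathcal K(a)=\big[K_1(0),K_2(0),\dots,K_N(0)\big].$$

The $i$-th column of $K_1$ is $\sum_l\dot y_l[X_l,X_i]$. Every vertical field $W$ satisfies $\frac d{dt}W-AW=\sum_l\dot y_l[X_l,W]$ along the curve. Induction gives the following fact.

$(*)$ *The columns of $K_j$ are combinations of vertical brackets of length at most $j+1$. The coefficients are polynomials in $(t,a)$ of degree at most $j$ in $a$.*

Let $E_a$ be the span of the columns of all the $K_j(0)$, $j\ge1$. By $(*)$, $E_a\subseteq V$. Let $\dot\Pi=A\Pi$ with $\Pi(0)=I$, and put $\kappa=\Pi^{-1}K_1$. Then
$$\kappa^{(j-1)}=\Pi^{-1}K_j . \tag{2.2}$$
By analyticity, the columns of $\kappa(t)$ and of all its derivatives lie in $E_a$.

The next three lemmas pass from $C_0(x_0)$ to $V$, from $V$ to $E_a$, and from $E_a$ to $\mathcal K(a)$.

**Lemma 2.3.** *We have $\dim C_0(x_0)=n-r+\dim V$. If vertical brackets of length at most $s$ span $V$, then brackets of $\Sigma_k$ of length at most $s\ell$ span $C_0(x_0)$.*

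*Proof.* The families $(X_i)$ and $(\hat Y_i)$ differ by an invertible analytic matrix. By the Leibniz rule, their brackets of length at most $s$ span the same space at the origin.

For the $X_i$, this space has dimension $p+\dim V_s$, where $V_s$ is spanned by the vertical brackets of length at most $s$. For the $\hat Y_i$, it is $\mathbb R\hat Y_0(0)\oplus(\{0\}\times C^s)$, where $C^s$ is spanned by values of certain brackets of $\Sigma_k$ of length at most $s\ell$. Hence $\dim C^s=n-r+\dim V_s$. The frame contains $f_1,\dots,f_m$, so $C^s=C_0(x_0)$ for large $s$. Both assertions follow. ∎

**Lemma 2.4.** *There exists $a$ such that $E_a=V$.*

*Proof.* Vary $y_a$ by a path $\alpha$ with $\alpha(0)=0$, and let $\zeta$ be the first variation of $z_a$. Then
$$\dot\zeta=A\zeta+\partial_y(\Gamma\dot y_a)\alpha+\Gamma\dot\alpha,$$
so $\frac d{dt}(\zeta-\Gamma\alpha)=A(\zeta-\Gamma\alpha)-K_1\alpha$. If also $\alpha(t)=0$, it follows that
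$$\zeta(t)=-\Pi(t)\int_0^t\kappa(s)\alpha(s)\,ds\ \in\ \Pi(t)E_a . \tag{2.3}$$

Near the origin, the vertical brackets span a space of dimension at least $\dim V$ at every point. Take $|a|<1$ and $t>0$ small, so that the curves stay in such a neighborhood. For $1\le j\le r+1$, define
$$\psi_j(t,a)=\big(t,\ y_a(t),\ \dot y_a(t),\dots,y_a^{(j-1)}(t),\ z_a(t)\big).$$
Let $H_j$ be the space of vectors in the image of $D\psi_j$ that have only a $z$-component. It consists of the values $\zeta(t)$ for polynomial variations $\alpha$ of degree at most $r+1$ that vanish at $0$ and vanish to order at least $j$ at $t$.

For $j=r+1$, such a variation is zero. Hence $H_{r+1}=0$, and the linear map $a\mapsto(y_a(t),\dots,y_a^{(r)}(t))$ is an isomorphism. Consequently
$$\operatorname{rank}D\psi_j=1+pj+h_j,\qquad h_j=\dim H_j,\qquad h_1\ge\dots\ge h_{r+1}=0 .$$
Restrict $(t,a)$ to a nonempty open set on which all these ranks are constant. By (2.3), $h_1\le\dim E_a\le\dim V$. It therefore suffices to prove $h_1\ge\dim V$.

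If the $h_j$ decrease strictly, then $h_1\ge r\ge\dim V$. Otherwise $h_j=h_{j+1}$ for some $j\le r$. After shrinking the domain, the image of $\psi_j$ is an embedded submanifold $\mathcal N$. Up to the order of its components, $\psi_{j+1}=(\psi_j,y_a^{(j)})$ maps into $\mathcal N\times\mathbb R^p$, and its rank equals the dimension of this product. Its image thus contains a nonempty open product $\mathcal N'\times\mathcal W$.

Use $y^{(1)},\dots,y^{(j-1)}$ as coordinates for the derivatives. For $w\in\mathcal W$, put
$$T_w=\partial_t+\sum_i y^{(1)}_iX_i+\sum_{s=1}^{j-1}y^{(s+1)}\cdot\partial_{y^{(s)}},\qquad\text{where } y^{(j)}:=w .$$
We have $\partial_t\psi_j=T_w(\psi_j)$ whenever $y_a^{(j)}(t)=w$. So every $T_w$, $w\in\mathcal W$, is tangent to $\mathcal N'$.

If $j=1$, differences in $w$ show that each $X_i$ is tangent to $\mathcal N'$. If $j\ge2$, they show that each $\partial_{y_i^{(j-1)}}$ is tangent. The identities
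$$[\partial_{y_i^{(s)}},T_w]=\partial_{y_i^{(s-1)}}\quad(2\le s\le j-1),\qquad [\partial_{y_i^{(1)}},T_w]=X_i$$
then again make each $X_i$ tangent. Hence all vertical brackets are tangent to $\mathcal N'$, and their values lie in $H_j$. This gives $h_1\ge h_j\ge\dim V$. ∎

**Lemma 2.5.** *For every $a$, the columns of $K_1(0),\dots,K_{N-1}(0)$ span $E_a$.*

*Proof.* Let $e=\dim E_a$. We may assume $1\le e\le r$.

*Step 1: a nonzero minor.* Over the field of meromorphic germs at $t=0$, let $F_j$ be the span of the columns of $\kappa,\dots,\kappa^{(j-1)}$, with $F_0=0$. If $F_j=F_{j+1}$, then $F_j$ is closed under differentiation. It then contains the columns of all derivatives of $\kappa$, and so has dimension at least $e$. Thus $\dim F_j\ge\min(j,e)$ for all $j$.

By (2.2), we can choose independent columns $c_1,\dots,c_e$, with $c_s$ taken from some $K_j$, $j\le s$. Some $e\times e$ minor of $[c_1,\dots,c_e]$ has a finite order $\mu$ at $t=0$.

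*Step 2: its order.* Put $\delta=(r+1)(D+1)$. The polynomials
$$\tilde\Delta(t,z)=\Delta(y_a(t),z),\qquad G(t,z)=P(y_a(t),z)\,\dot y_a(t)$$
have degree at most $\delta$. We claim that $K_j$ is the restriction to $z=z_a(t)$ of $W_j/\tilde\Delta^{2j+1}$, for a polynomial matrix $W_j(t,z)$ of degree at most $(2j+1)\delta$.

For $j=1$, this holds because $\Delta^3[X_l,X_i]$ is polynomial of degree at most $3D$. The recursion (2.1) applies the operator
$$\partial_t+(G/\tilde\Delta)\cdot\partial_z-\partial_z(G/\tilde\Delta).$$
This raises the power of $\tilde\Delta$ by two and the degree of the numerator by at most $2\delta$, which proves the claim.

Up to a factor that does not vanish at $0$, our minor is therefore the restriction of a polynomial of degree at most
$$\sum_{s=1}^r(2s+1)\delta=r(r+2)\delta .$$
After an analytic change of time, $(t,z_a(t))$ is the trajectory of $\tilde\Delta\,\partial_t+G\cdot\partial_z$ through the origin of $\mathbb C^{r+1}$. This field does not vanish there. Proposition 2.2 gives
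$$\mu\le2^{r+2}(c-r)^{r+1},\qquad c=r(r+3)\delta\le16r^3D .$$
Hence $\mu+r<2^{r+2}c^{r+1}\le N$.

*Step 3: spanning.* Suppose that $K_1(0),\dots,K_{\mu+r}(0)$ do not span $E_a$. By (2.2), some nonzero linear form $\eta$ on $E_a$ satisfies $\eta\kappa=O(t^{\mu+r})$. Each $\Pi^{-1}c_s$ is a column of a derivative of $\kappa$ of order at most $r-1$. It therefore lies in $E_a$, and $\eta\,\Pi^{-1}c_s=O(t^{\mu+1})$.

Taking $\eta$ as one coordinate on $E_a$, we see that the exterior product of these $e$ vectors is $O(t^{\mu+1})$. The same then holds for $c_1\wedge\dots\wedge c_e$, contrary to the definition of $\mu$. ∎

Together these lemmas give our main result.

**Theorem 2.6.** *Let $f_0$ be polynomial of degree at most $d$, and let $x_0\in\mathbb R^n$. Take an $\ell$-frame at $x_0$ of defect $r\ge1$, and let $N=2(32r^3k\ell d)^{r+1}$.*

1. *The system $\Sigma_k$ is strongly accessible from $x_0$ if and only if $\operatorname{rank}\mathcal K(a)=r$ for some $a$. More precisely,*
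$$\dim C_0(x_0)\ \ge\ n-r+\operatorname{rank}\mathcal K(a)$$
*for every $a$, with equality outside the zero set of a nonzero polynomial of degree at most $rN$.*
2. *The brackets of length at most $\ell N$ span $C_0(x_0)$.*
3. *For a Kalman frame, $\operatorname{rank}\mathcal K(a)$ can be computed with a number of arithmetic operations and zero tests polynomial in $n$, $N$ and the number of monomials of $f_0$. If the entries of $a$ are drawn independently and uniformly from $\{1,\dots,2rN\}$, equality holds in assertion 1 with probability at least $1/2$.*

*Proof.* By Lemma 2.5, $\operatorname{rank}\mathcal K(a)=\dim E_a\le\dim V$. By Lemma 2.4, equality holds for some $a$. The entries of $\mathcal K$ have degree at most $N$ in $a$, by $(*)$. So some minor of order $\dim V$ is a nonzero polynomial of degree at most $rN$, the empty minor being $1$. Lemma 2.3 and Proposition 2.1 now give assertion 1.

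For the same $a$, Lemma 2.5 and $(*)$ show that vertical brackets of length at most $N$ span $V$. Assertion 2 follows from Lemma 2.3.

For assertion 3, we evaluate the frame without expanding it into monomials. We have $ad_{f_0}^jf_i(x)=Z^{(j)}(0)f_i$, where
$$\xi'=f_0(\xi),\qquad Z'=-Z\,Df_0(\xi),\qquad \xi(0)=x,\quad Z(0)=I .$$
The Taylor recursion for these equations, up to order $k$, takes polynomially many ring operations and divisions by integers. Gaussian elimination at $x_0$ then selects the frame and the coordinates $(y,z)$.

The same recursion can be run over $\mathbb R[t,\varepsilon]/(t^{N+1},\varepsilon^2)$, where $M$ is invertible because its constant term is. It evaluates $\Gamma$ and its first partial derivatives along any truncated curve through the origin. Then $N$ Picard iterations give $z_a$ modulo $t^{N+1}$, and (2.1) gives $\mathcal K(a)$. Its rank is found by elimination. The probability bound follows from assertion 1 and the Schwartz–Zippel lemma [10]. ∎

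For a Kalman frame and fixed $r$, the number $N$ is polynomial in $k$ and $d$, and it does not depend on the number of inputs. The test errs only on one side: full rank always proves strong accessibility.

**Example 2.7.** For the Lorenz system with $f_1=\mathbf e_2$ and $x_0=0$, the Kalman defect is $1$. With $y=(\tau,x_1,x_2)$ and $z=x_3$, one finds
$$\Gamma=(x_1^2-\beta x_3,\ x_1/\sigma,\ 0),\qquad K_1=(2-\beta/\sigma)\,x_1\,(\dot x_1,\,-\dot\tau,\,0).$$
If $\beta=2\sigma$, then $\mathcal K\equiv0$. Otherwise $K_2(0)\ne0$ whenever $\dot x_1(0)\ne0$. The test thus separates two cases in which $S_2$ is the same.

**Remark 2.8.** For a linear drift, a Kalman frame consists of constant fields spanning an $L$-invariant subspace. Then $V=0$, and we recover the Kalman condition $r=0$.

**Remark 2.9.** Lemmas 2.4 and 2.5 use only the degrees of $P$ and $\Delta$. They therefore bound by $2(32r^3D)^{r+1}$ the degree of nonholonomy at $0$ of any system of $r$ Pfaffian equations $\Delta\,dz=P\,dy$ of degree at most $D\ge1$ with $\Delta(0)\ne0$, in any dimension.

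### 2.1. The Dependence on the Defect

**Proposition 2.10.** *For all $r\ge1$ and $d\ge4$, there is a single-input system in $\mathbb R^{r+2}$, of degree at most $d$ and Kalman defect $r$ at the origin, that is strongly accessible from the origin but whose brackets of length less than $\lfloor d/2\rfloor^{r+1}$ do not span there. Hence the exponent of $d$ in assertion 2 of Theorem 2.6 cannot be lowered.*

*Proof.* Put $s=\lfloor d/2\rfloor$ and consider
$$\dot v=u,\qquad \dot z_0=v,\qquad \dot z_j=z_{j-1}^s\ \ (1\le j<r),\qquad \dot z_r=sz_{r-1}^{s-1}\dot z_{r-1}+z_r^s,$$
where $\dot z_{r-1}$ stands for its right-hand side. The degree is at most $2s-1$, and the Kalman defect is $r$. Replace $z_r$ by $w=z_r-z_{r-1}^s$, so that $\dot w=(w+z_{r-1}^s)^s$. In the new coordinates,
$$[\partial_v,f_0]=\partial_{z_0},\qquad ad^{\,s}_{\partial_{z_{j-1}}}f_0=s!\,\partial_{z_j}\ \ (1\le j<r),\qquad ad^{\,s^2}_{\partial_{z_{r-1}}}f_0=(s^2)!\,\partial_w .$$
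So the system is strongly accessible.

Give $v$, $z_j$ and $w$ the weights $1$, $s^j$ and $s^{r+1}$. The derivation $f_0$ does not lower the weighted order of a function, and $f_1=\partial_v$ lowers it by at most one. A bracket with fewer than $s^{r+1}$ factors $f_1$ therefore has zero $w$-component at the origin. ∎

For quadratic drifts, the same weight argument applied to $\dot z_0=u$, $\dot z_j=z_{j-1}^2$ $(1\le j\le r)$ shows that length at least $2^r$ can be needed.

**Remark 2.11.** When $r$ is unbounded, the quadratic case contains the zero-testing problem for solutions of quadratic differential equations. We know no polynomial algorithm for that problem; see [3] for a study of its complexity.

To see the reduction, let $\gamma'=G(\gamma)$, $\gamma(0)=0$ in $\mathbb R^s$, with $\deg G\le2$. Write $G(y)=\tilde G(\bar y,\bar y)$, where $\bar y=(1,y)$ and $\tilde G$ is bilinear. Consider
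$$\dot y=\tilde G(\bar y,\eta)+y_sv',\qquad \dot\eta=v_0\bar y+\big(0,\tilde G(\eta,\eta)\big)+y_sv'',\qquad (\dot v_0,\dot v',\dot v'')=u .$$
If $\gamma_s\equiv0$, trajectories from the origin have the form $y=\gamma(\theta)$, $\eta=\dot\theta\,\bar y$ with $\ddot\theta=v_0$, and the system is not accessible. Otherwise, such a trajectory with $v'=v''=0$ reaches a point where $y_s\ne0$. There the brackets of length at most two span. Since $\dim C_0$ is constant along trajectories of an analytic system [16], the system is then strongly accessible from the origin.

## 3. The Range of Validity of the Subspace Condition

In this section $f_0(x)=Lx+\Phi(x)$, with $\Phi$ any homogeneous quadratic map, and $x_0=0$. Let $S_\Phi$ be the smallest $\Phi$-invariant subspace containing $S_0$. Let $R$ be the smallest $L$-invariant subspace containing $S_\Phi$. The first inclusion below uses the familiar generation of constant fields, as in Jurdjevic and Kupka [6]. The second is the valid half of the theorem in [7].

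**Lemma 3.1.** *The constant fields in $S_\Phi$ belong to $\mathcal C_0$, and $R\subseteq C_0(0)\subseteq S_k$.*

*Proof.* If $v\in\mathcal C_0$ is constant, then $2\Phi(v)=[v,[v,f_0]]$ is a constant field in $\mathcal C_0$. Also $[W,f_0](0)=LW(0)$, so $C_0(0)$ is $L$-invariant. Finally, $f_0,\dots,f_m$ are tangent to $S_k$, and hence so are their brackets. ∎

We may therefore restrict the system to $S_k$ and use a basis of $S_\Phi$ as control vectors, without changing $C_0(0)$. The new system has Kalman defect $\dim S_k-\dim R$, and only this number enters the exponent in Theorem 2.6. When it is zero, $C_0(0)=S_k$. This is always the case if $k=1$ or $L=0$.

**Theorem 3.2.** *Fix $L$ and $B$. The following are equivalent.*

1. *For every homogeneous quadratic $\Phi$, the system $\Sigma_k$ is strongly accessible from the origin if and only if $S_k=\mathbb R^n$.*
2. *One of the following holds:*
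   - *(a) the pair $(L,B)$ is controllable;*
   - *(b) $LS_0\subseteq S_0$ and $k\le2$;*
   - *(c) $LS_0\subseteq S_0$ and $L$ acts as a scalar on $\mathbb R^n/S_0$.*

*Proof.* Assume 2. By Lemma 3.1, it suffices to show that $S_k=\mathbb R^n$ implies $R=\mathbb R^n$. This is clear in case (a). In case (c), every subspace containing $S_0$ is $L$-invariant, so $S_\Phi=S_k$. In case (b), we have $S_\Phi\ne S_0$, since otherwise $S_k=S_0$. So $S_\Phi$ has codimension at most one. If it is a hyperplane, it cannot be $L$-invariant, and again $R=\mathbb R^n$.

Now assume that 2 fails. We first find a vector $w$ such that $Lw\notin S_0+\mathbb Rw$ and the smallest $L$-invariant subspace $T$ containing $S_0+\mathbb Rw$ is proper.

If $LS_0\not\subseteq S_0$, take $w\in S_0$ with $Lw\notin S_0$. Then $T$ is proper because (a) fails. If $LS_0\subseteq S_0$, then $k\ge3$ and $L$ is not scalar on $\mathbb R^n/S_0$. This quotient has an invariant plane on which $L$ is not scalar: use a nonreal eigenvalue, two distinct real eigenvalues, or a Jordan chain of length two. Take $w$ whose class is a nonzero vector of this plane and is not an eigenvector. Then $T$ has codimension $k-2\ge1$.

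Choose a linear form $z_0$ that vanishes on $S_0+\mathbb Rw$, with $z_0(Lw)=1$. Since $Lw\in T$, some complement of $T$ has a basis $v_1,\dots,v_g$ in $\ker z_0$. Let $z_1,\dots,z_g$ be the dual forms vanishing on $T$. By invariance of $T$, we can write $z_j(Lx)=\sum_{i=1}^g\lambda_{ji}z_i(x)$ for $j\ge1$. Choose a linear form $\theta$ with $\theta(f_1)=1$, and define
$$\Phi(x)=\theta(x)^2w+\sum_{j=1}^g\Big((j+1)z_{j-1}(x)\,z_0(Lx)-z_0(x)\sum_{i=1}^g\lambda_{ji}z_{i-1}(x)\Big)v_j .$$
Along trajectories,
$$\dot z_0=z_0(Lx),\qquad \dot z_j=(j+1)z_{j-1}\dot z_0+\sum_{i=1}^g\lambda_{ji}(z_i-z_0z_{i-1})\quad(j\ge1).$$
Hence $\mathcal M=\{z_j=z_0^{j+1},\ 1\le j\le g\}$ is an invariant manifold of positive codimension through the origin. The system is not strongly accessible.

On the other hand, $\Phi(f_1)=w$, so $T\subseteq S_k$. The solution of $\dot x=f_0(x)+w$, $x(0)=0$, stays in both $S_k$ and $\mathcal M$, and along it $z_0=t^2/2+O(t^3)$. The functions $z_0^2,\dots,z_0^{g+1}$ of $t$ are linearly independent, so $S_k$ projects onto $\mathbb R^n/T$. Thus $S_k=\mathbb R^n$, and 1 fails. ∎

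## 4. Applications: The Sprott and Lorenz Systems

The accessibility conclusions of [7] for the rigid body and the Sprott system remain true. The rigid body has $L=0$. For the Sprott system, Lemmas 2.12 and 2.13 of [7] give $S_\Phi=\mathbb R^3$ unless $S_0$ is the invariant diagonal, so Lemma 3.1 applies. For the Lorenz system, the counterexample of Section 1.2 is the only single-input failure of the subspace condition.

**Proposition 4.1.** *The system with drift (1.1) and one control vector $b\ne0$ fails to be strongly accessible from the origin exactly when $b\in\mathbb R\mathbf e_3$, or when $b\in\mathbb R\mathbf e_2$ and $\beta=2\sigma$.*

*Proof.* In these two cases, the $x_3$-axis and the surface of Section 1.2, respectively, are invariant. We show that all other cases are strongly accessible.

We have $q^T\Phi(x)=x_1(q_3x_2-q_2x_3)$. This vanishes on the plane $q^\perp$ only if $q\in\mathbb R\mathbf e_1$. So the only $\Phi$-invariant plane is $\{x_1=0\}$, and it is not $L$-invariant. If $\Phi(b)\notin\mathbb Rb$, it follows that $R=\mathbb R^3$. Up to scaling, the vectors left to examine are $b=\mathbf e_1$ and $b=(0,1,c)^T$.

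For these vectors, the dynamics modulo $b$ has the form $\dot y=F(y)+vG(y)$, where $v$ is a coordinate along $b$, $F(0)=0$ and $G(0)\ne0$. Modulo $b$, the field $Y=[b,f_0]$ equals $G$, and $ad_Y^jf_0$ equals $ad_G^jF$ plus a multiple of $G$. If strong accessibility fails, all the vectors $ad_G^jF(0)$ are therefore parallel to $G(0)$. By analyticity, $F$ is then tangent to the trajectory of $G$ through the origin.

For $b=\mathbf e_1$, take $y=(x_2,x_3)$ and $v=x_1$. Then $G=(\rho-x_3,x_2)$ and $F=(-x_2,-\beta x_3)$. The trajectory is the circle $h=x_2^2+x_3^2-2\rho x_3=0$. On it,
$$Fh=2(1-\beta)x_3^2+2(\beta-2)\rho x_3,$$
which is never identically zero.

For $b=(0,1,c)^T$, take $y=(x_1,w)$ with $w=x_3-cx_2$, and $v=x_2$. Then
$$G=\big(\sigma,\ (1+c^2)x_1+c(1-\beta)\big),\qquad F=\big(-\sigma x_1,\ cx_1w-\beta w-c\rho x_1\big).$$
The trajectory is the parabola
$$h=\sigma w-\tfrac12(1+c^2)x_1^2-c(1-\beta)x_1=0 .$$
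On it, $Fh$ is a polynomial in $x_1$ with cubic coefficient $c(1+c^2)/2$. For $c=0$, it equals $(\sigma-\beta/2)x_1^2$. Tangency thus forces $c=0$ and $\beta=2\sigma$. ∎

## 5. Conclusions

The condition $S_k=\mathbb R^n$ excludes invariant subspaces, but trajectories can also be confined to a curved manifold. The matrix $\mathcal K(a)$ detects both obstructions, for every polynomial drift and every initial state. For fixed Kalman defect, its size is polynomial in the dimension and the degree.

The test is randomized, its cost is counted in arithmetic operations, and its constants have not been optimized. We have shown that the exponent $r+1$ of $d$ is optimal. We do not know whether the exponent of $k$ must also grow with $r$.
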